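# Federated Learning without Memory: Tight Bounds on the Price of Exploding Gradients under Client Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Federated Learning (FL) with $(L_0,L_1)$-smooth objectives, heterogeneity $\|\nabla f_i\|\le\kappa+\rho\|\nabla f\|$, and $S$ sampled clients per round. Crawshaw, Bao and Liu showed that the complexity of clipped minibatch SGD grows almost linearly with $M$, the largest gradient norm in a sublevel set. Their algorithm EPISODE++ avoids $M$ by storing a vector for every client. We determine what is possible when nothing but the model is kept between rounds, allowing randomization, local steps and arbitrary aggregation. For $S\ll\sqrt\rho$, the optimal dependence is $M^{1-\Theta(S^2/\rho)}$, so memory is necessary to remove $M$. For $\sqrt\rho\ll S\le\rho$, a new algorithm removes $M$, including in a range where clipping provably fails. It costs a factor $e^{\Theta(\rho/S)}$, which we show is unavoidable. For algorithms that average local updates, such as FedAvg, we find the exact exponent of $M$ for every $\rho$ and $S$. Finally, one stored number and a counter remove $M$ at a cost polynomial in $\rho$, even when $S=1$.

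**Table 1:** Rounds to find an $\epsilon$-stationary point, in units of $\Delta L_1/\epsilon$, for large $M/\epsilon$ and $N$. Our rows take $\kappa=\sigma=0$, $L_0\le L_1\epsilon$ and radius $1/L_1$ (Definition 1). The first three rows omit factors depending only on $\rho$ and $S$. The last two omit factors polynomial in $\rho$.

| Algorithms | Clients per round | Complexity | Type of bound |
|---|---|---|---|
| Clipped minibatch SGD [1] | $S\le c\rho$ | $\tilde\Omega(M/\epsilon)$ | lower |
| All averaging algorithms (Theorem 3) | any | $(M/\epsilon)^{\beta(\rho)\pm o(1)}$ | upper and lower |
| All memoryless (Theorems 1, 2) | $S\le c\sqrt\rho$ | $(M/\epsilon)^{1-\Theta(S^2/\rho)}$ | upper and lower |
| All memoryless (Theorems 1, 2) | $C\sqrt\rho\le S\le\rho$ | $e^{\Theta(\rho/S)}$ | upper and lower |
| One number and a counter (Corollary 1) | $S=1$ | $O(1)$ | upper |

## 1 Introduction

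Relaxed smoothness [2] models exploding gradients by letting the curvature grow with the gradient norm. Under this condition, gradient descent must choose its step size for the steepest region it may visit, so its complexity scales with the largest gradient norm $M$. On a single machine with bounded noise, gradient clipping removes this dependence.

Crawshaw, Bao and Liu [1] found that this remedy breaks in FL. A $1/\rho$ fraction of the clients can carry the whole gradient while the others point the wrong way. A small cohort then usually misses the clients that matter, and clipping suppresses them when they do appear. They proved that clipped minibatch SGD needs $\tilde\Omega(\Delta L_1M/\epsilon^2)$ rounds when $S\le c\rho$. They also gave EPISODE++, which avoids $M$ by keeping a gradient history for all $N$ clients.

This comparison of two algorithms leaves the cause of the separation open. EPISODE++ differs from clipped minibatch SGD in its local steps, its clipping rule and its memory. Memory is the costly ingredient, since clients in large systems may never return [3]. Could a better aggregation rule or local procedure take its place?

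Our results answer this question.

- **A lower bound for all memoryless algorithms.** The dependence on $M$ is at least $M^{1-O(S^2/\rho)}$, and an algorithm that avoids $M$ pays $e^{\Omega(\rho/S)}$ (Theorem 2). The expected update is a polynomial of degree $S$ in the client population. We show that such a polynomial cannot point downhill at every scale unless it grows almost linearly with the scale.
- **A matching algorithm.** We multiply one clipped gradient by a random *signed* weight, determined by how its norm compares with the others. This matches both exponents up to absolute constants (Theorem 1). The critical cohort size is therefore of order $\sqrt\rho$, well below the order $\rho$ that clipping needs.
- **The exact exponent for averaging.** If the server averages the clients' updates, the optimal exponent is an explicit number $\beta(\rho)$, whatever the cohort size (Theorem 3). It is positive exactly when $\rho>2$.

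## 2 Related Work

**Relaxed Smoothness.** Clipping was analyzed under this condition in [2, 4], and partially normalized gradient steps appear in [5]. CELGC [6], EPISODE [7] and EPISODE++ [1] treat the federated problem. Liang and Luo [8] study oracle complexity without restrictions on memory.

**Lower Bounds for Clipping and Adaptive Step Sizes.** The bias of normalization and clipping is studied in [9, 10, 11]. Our use of a biased random walk on a linear slope follows [9, 1]. The closest result is that of Crawshaw and Liu [12]. Under affine noise, they prove a bound nearly quadratic in $\Delta L_1$ for updates $x-\alpha(g)g$, where $g$ is one stochastic gradient and $\alpha$ is deterministic. That bound does not cover rules that inspect several gradients, and it comes without a matching algorithm.

**The Polynomial Method.** Lower bounds through Markov's inequality for polynomials go back to Nisan and Szegedy [13]. Signed weights are used to detect rare mass in support and species estimation [14, 15]. Degree reduction by truncating a Chebyshev expansion is also standard [16]. We borrow these ideas. Our additions are the recursion across gradient scales (Appendix B.3) and the weighting rule (Algorithm 1).

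## 3 Problem Setup

We seek a point with $\|\nabla f(x)\|\le\epsilon$ for $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$. In each round, a uniformly random cohort of $S$ clients participates. We use the assumptions of [1], with $L_1>0$. Throughout, $c$ and $C$ denote positive absolute constants.

**Assumption 1.** (i) $f(x_0)-\inf f\le\Delta$. (ii) Every $h\in\{f,f_1,\dots,f_N\}$ is $C^2$ and satisfies $\|\nabla^2h\|\le L_0+L_1\|\nabla h\|$. (iii) $\|\nabla f_i\|\le\kappa+\rho\|\nabla f\|$ everywhere, with $\rho\ge1$. (iv) Stochastic gradients of $f_i$ are unbiased and have error at most $\sigma$ almost surely.

**Assumption 2.** $\|\nabla f(x)\|\le M$ whenever $f(x)\le f(x_0)$.

**Definition 1.** An algorithm is *memoryless* if, in every round $r$, the server and the cohort run the same procedure with fresh randomness. The procedure adaptively chooses displacements $u$, receives stochastic gradients of cohort members at $x_r+u$, and outputs the displacement $x_{r+1}-x_r$. It may use the client identities, all problem constants and the horizon.

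- It has *radius* $B$ if every displacement it queries or outputs has norm at most $B$, as long as the gradients received have norm at most $\rho M$.
- It is an *averaging* algorithm if each client computes a displacement from its own gradients alone, and the server takes their mean. The radius then applies to each client's output.

The procedure does not read $x_r$, since it could otherwise store data in the digits of the model. FedAvg [17] and CELGC are averaging algorithms, and so is every memoryless algorithm with $S=1$. Clipped minibatch SGD, median and majority-vote aggregation, and the subsampled version of EPISODE tested in [1] are memoryless.

As in the lower bound of [1], an algorithm *succeeds within $R$ rounds* if $\|\nabla f(x_r)\|\le\epsilon$ for some $r\le R$.

## 4 Algorithm and Convergence Analysis

### 4.1 Main Challenges and Algorithm Design

A gradient should be discounted if even a fraction $p\approx1/\rho$ of the population has much larger gradients. The obvious rule is to move only if no other sampled gradient is much larger. It moves with probability $(1-p)^{S-1}$, so it notices only $p\gtrsim1/S$.

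Suppose instead that we multiply the step by a weight $w_j$ when $j$ larger gradients are seen. If negative weights are allowed, the expected weight can be any polynomial in $p$ of degree $S-1$. Such a polynomial can be nonnegative and concentrated on $p\lesssim1/S^2$.

**Lemma 1.** *Let $1\le m\le\lceil S/2\rceil$ and $A=m(S+2-m)$. There are weights $w_0,\dots,w_{S-1}$ with $|w_j|\le144^m$ such that $k(p)=\mathbb E_{J\sim\mathrm{Bin}(S-1,p)}[w_J]$ satisfies*

$$k\ge0\text{ on }[0,1],\qquad k\ge\tfrac12\text{ on }\left[0,\tfrac1{6A}\right],\qquad\int_p^1k\le\frac8A\min\left\{1,\frac2{Ap}\right\}\quad(0<p\le1).$$

**Algorithm 1** Rank-Weighted Clipping, with parameters $m,\alpha,\tau_0,\eta$

For $r=0,1,\dots$:

1. Obtain stochastic gradients $g_1,\dots,g_S$ at $x_r$ from independent uniformly random clients.
2. Draw independent uniform variables $U_1,\dots,U_S\in(0,1)$.
3. Set $t=\max\{\tau_0,\|g_1\|\}$ and $\tau=tU_1^{-1/\alpha}$.
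4. Set $J=\#\{j\ge2:\|g_j\|>\tau U_j\}$.
5. Set $v_r=w_J(\tau_0/t)^\alpha g_1$ and $x_{r+1}=x_r-\eta v_r$.

Step 1 fits our sampling model. The distinct indices drawn, padded with random clients, form a uniform cohort of size $S$. Given the cohort, the server can therefore draw the indices from their conditional law.

### 4.2 Convergence Result

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\max\{\epsilon,L_0/L_1\}\le M\le3L_1\Delta$. Fix $\delta\in(0,1)$ and $1\le m\le\lceil S/2\rceil$, and set*

$$\alpha=\min\left\{1,\frac{mS}{1536\rho}\right\},\qquad\tau_0=2(\kappa+\sigma+\rho\epsilon).$$

*For a suitable $\eta$, Algorithm 1 has radius $1/L_1$. With probability at least $1-\delta$, it succeeds within*

$$C^mS^2\log\frac e\delta\left(\frac{\Delta(L_0+L_1\epsilon)\tau_0^2}{\epsilon^4}+\frac{\rho^2\Delta L_1\tau_0^\alpha M^{1-\alpha}}{\epsilon^2}\right)\tag{1}$$

*rounds, and all earlier iterates have gradient norm at most $3M$.*

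The upper limit on $M$ is no restriction when $L_0\le L_1^2\Delta$, because Assumption 2 then always holds with $M=3L_1\Delta$ (Appendix A.3).

**Corollary 1.** *(i) With $m=\lceil S/2\rceil$, the exponent of $M$ is at most $\max\{0,1-S^2/(3072\rho)\}$.*

*(ii) If $S^2\ge3072\rho$, then $m=\lceil1536\rho/S\rceil$ gives $\alpha=1$. The bound is then free of $M$, and $C^m=e^{O(1+\rho/S)}$.*

*(iii) A server that stores one real number and a counter obtains a bound free of $M$ and polynomial in $\rho$, with one client per round.*

*Proof.* Parts (i) and (ii) follow by substitution. For (iii), take $m=1$ and spread one step with $\lceil1536\rho\rceil$ gradients over that many rounds, collecting $g_1$ last. For $m=1$, the weights of Appendix A.1 are $w_j=\mathbb 1\{j=0\}$. It therefore suffices to store $\max_{j\ge2}\|g_j\|/U_j$. $\square$

### 4.3 Proof Sketch

The main step is to show that the expected update points downhill at every gradient scale.

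**Lemma 2.** *Let $\mu=\nabla f(x_r)$, $b=\max\{\tau_0,2\rho\|\mu\|\}$ and $\omega=(\tau_0/b)^\alpha$. With the parameters of Theorem 1, and conditionally on $x_r$,*

$$\|v_r\|\le144^m\omega b,\qquad\langle\mathbb Ev_r,\mu\rangle\ge\frac{\omega\|\mu\|^2}{24A}.$$

The expected update is a mixture, over thresholds $\tau$, of truncated mean gradients. Thresholds above $b$ truncate nothing and contribute a positive multiple of $\mu$. Smaller thresholds are biased, and they may span arbitrarily many scales. Step 4 is designed so that a change of variables bounds their *total* contribution by a single tail integral of $k$. This is why the number of scales never enters. An exponential supermartingale then gives Theorem 1. Full proofs are in Appendix A.

## 5 Lower Bound for Memoryless Algorithms

Our lower bounds use the following hypothesis.

> **(H)** A memoryless algorithm has radius $B\ge1/L_1$, and $2\rho\epsilon\le M\le\Delta/(6B)$. On every instance satisfying Assumptions 1 and 2, it succeeds within $R$ rounds with probability at least $1/2$.

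The hard instances depend on one coordinate and have $\kappa=\sigma=0$. The bounds therefore hold in every dimension and for all $\kappa,\sigma\ge0$.

**Theorem 2.** *Assume (H), $S\le\rho$ and $N\ge6\rho^3$.*

*(i) If $140S^2\le\rho$, then*
$$R\ge\frac c{\rho S}\cdot\frac\Delta{\epsilon B}\left(\frac M\epsilon\right)^{1-140S^2/\rho}.$$

*(ii) For every $\gamma\in[140/\rho,1/2]$,*
$$R\ge\frac c{\rho S^3}\cdot\frac\Delta{\epsilon B}\min\left\{\left(\frac M\epsilon\right)^{1-\gamma},\ e^{c\gamma\rho/S}\right\}.$$

With $B=1/L_1$, these match Corollary 1(i) and (ii) in the sense of Table 1. Part (ii) also shows that almost the full factor $M/\epsilon$ persists for all $S\le c\gamma\rho/\log(M/\epsilon)$. Both parts remain true if the server scales its step by any deterministic schedule with values in $[0,1]$.

The analyses in [6, 7, 1] keep local iterates within $O(1/L_1)$ of the server model. For high-probability guarantees no such assumption is needed, because avoiding exploding gradients already forces a small radius.

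**Corollary 2.** *Let $L_0>0$ and $E\ge L_1\Delta$. Consider any memoryless algorithm whose queries in a round occur in at most $I$ adaptive stages. Suppose that on every instance satisfying Assumption 1, with probability at least $1-\frac1{4R(I+1)}$, it succeeds within $R$ rounds without first querying or moving to a point where $\|\nabla f\|>E$. Set*

$$B=\frac{2(I+1)}{L_1}\left(1+\log\left(1+\frac{\rho L_1E}{L_0}\right)\right),\qquad M=\frac\Delta{6B}.$$

*If $M\ge2\rho\epsilon$, then this hypothesis can replace (H) in Theorems 2 and 3.*

For fixed $\rho\ge140S^2$, this gives $R=\tilde\Omega\big((\Delta L_1/(I\epsilon))^{2-140S^2/\rho}\big)$. Theorem 1 meets the hypothesis with $I=1$ and $E=9L_1\Delta$. With the other parameters fixed, the optimal complexity is thus $\Delta^{2-\Theta(S^2/\rho)}$ without memory, while a complexity nearly linear in $\Delta$ is attainable with it.

## 6 The Exact Exponent for Averaging Algorithms

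For $\rho\le2$, set $\beta(\rho)=0$. For $\rho>2$, let $\beta(\rho)$ be the unique solution in $(0,1)$ of

$$(\rho-1)\,\beta^\beta(1-\beta)^{1-\beta}=\rho^\beta.\tag{2}$$

For example, $\beta(3)\approx0.19$, $\beta(10)\approx0.68$ and $\beta(100)\approx0.96$.

**Theorem 3.** *Let $1\le S\le N$ be arbitrary.*

*(i) Let $\beta(\rho)<\beta<1$, or let $\beta=0$ and $\rho<2$. Under the assumptions of Theorem 1, an averaging algorithm with one gradient per client satisfies its conclusion with $\alpha=1-\beta$, and with $C^mS^2$ replaced by a constant depending only on $\rho$ and $\beta$.*

*(ii) Let $0\le\beta<\beta(\rho)$. There are $N_0$ and $c'>0$, depending only on $\rho$ and $\beta$, such that for $N\ge N_0$ every averaging algorithm satisfying (H) has*
$$R\ge c'\frac\Delta{\epsilon B}\left(\frac M\epsilon\right)^\beta.$$

So for $\rho>2$, no local procedure of bounded radius frees FedAvg from $M$, even with full participation. Larger cohorts improve the exponent only when gradients of different clients are combined nonlinearly.

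## 7 Conclusion

We have determined how memoryless federated algorithms must pay for exploding gradients: polynomially in $M$ below a cohort size of order $\sqrt\rho$, and exponentially in $\rho/S$ above it. For general rules, our exponents match only up to absolute constants, which we have not optimized. The lower bounds do not cover algorithms that read function values, or whose whole rule changes with the round number. Whether a round counter alone can replace the stored number in Corollary 1(iii) remains open.

## A Deferred Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

Let $a=S+1-2m\ge0$. The Jacobi polynomial

$$\Pi(p)=P_m^{(0,a)}(1-2p)=\sum_{j=0}^m(-1)^j\binom mj\binom{m+a+j}jp^j$$

is orthogonal to all polynomials of lower degree for the weight $(1-p)^a$ on $[0,1]$. It has zeros $0<z_1<\dots<z_m<1$ [18, Chapters III–IV]. Define

$$k(p)=(1-p)^a\prod_{i=2}^m(1-p/z_i)^2.$$

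This polynomial is nonnegative on $[0,1]$ and has degree $S-1$. Let $w_j$ be its coefficients in the basis $\binom{S-1}jp^j(1-p)^{S-1-j}$.

**The smallest zero.** We use the Euler–Rayleigh argument. The coefficients of $\Pi$ give

$$\sum_iz_i^{-1}=A,\qquad\sum_{i<j}(z_iz_j)^{-1}=\frac{A(m-1)(m+a+2)}4\le\frac{A^2}4.$$

Hence $A^2/2\le\sum_iz_i^{-2}\le A/z_1$, and so $1/A\le z_1\le2/A$. For $p\le1/(6A)$, we get $k(p)\ge1-(a+2A)p\ge1/2$, since $a\le A$.

**The tail.** Let $K=\int_0^1k$. Orthogonality gives $\int_0^1(1-p/z_1)k(p)\,dp=0$, so the density $k/K$ has mean $z_1$. Thus

$$\int_p^1k\le K\min\{1,z_1/p\}.$$

In particular, at least half of the mass lies in $[0,2z_1]\cap[0,1]$, where $k\le1$. Hence $K\le4z_1\le8/A$, which proves the tail bound.

**The weights.** Write $1-p/z_i=(1-p)-y_ip$, with $0<y_i<1/z_i$. Then $\binom{S-1}j|w_j|$ is the coefficient of $z^j$ in $\prod_{i\ge2}(1+y_iz)^2$. So $w_0=1$, and $w_j=0$ for $j>2m-2$.

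For the remaining $j$ we have $S\ge3$. The coefficient is at most that of $\Pi(-z)^2$, which is at most

$$\sum_u\binom mu\binom m{j-u}\frac{(S+1)^j}{u!\,(j-u)!}\le\binom{2m}j\frac{(2(S+1))^j}{j!}.$$

Since $\binom{S-1}j\ge(S-1)^j/(e^jj!)$, we obtain $|w_j|\le\binom{2m}j(4e)^j\le(1+4e)^{2m}\le144^m$. $\square$

### A.2 Proof of Lemma 2

Let $g$ have the law of $g_1$. Then $\mathbb Eg=\mu$ and $\|g\|\le\kappa+\sigma+\rho\|\mu\|\le b$. Hence $\|v_r\|\le144^m\tau_0^\alpha t^{1-\alpha}\le144^m\omega b$.

For the second claim, assume $\mu\ne0$ and put $p(\tau)=\mathbb E\min\{1,\|g\|/\tau\}$. Given $g_1$, the threshold $\tau$ has density $\alpha t^\alpha\tau^{-\alpha-1}$ on $[t,\infty)$. Given $g_1$ and $\tau$, the count $J$ is $\mathrm{Bin}(S-1,p(\tau))$. Therefore

$$\mathbb Ev_r=\int_{\tau_0}^\infty\alpha\tau_0^\alpha\tau^{-\alpha-1}\,k(p(\tau))\,\mathbb E\big[g\mathbb 1_{\|g\|\le\tau}\big]\,d\tau.\tag{3}$$

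Let $p_0=p(b)\in(0,1]$ and $\vartheta=\min\{1,1/(6Ap_0)\}$.

**Thresholds above $b$.** Here the truncated mean equals $\mu$, and $p(\tau)=p_0b/\tau$. By Lemma 1, $k(p(\tau))$ is nonnegative, and it is at least $1/2$ for $\tau\ge b/\vartheta$. This part of (3) is therefore $\mu$ times a scalar that is at least $\omega\vartheta^\alpha/2\ge\omega\vartheta/2$.

**Thresholds below $b$.** This range is empty unless $b=2\rho\|\mu\|$. The function $p$ is nonincreasing and locally Lipschitz, and almost everywhere

$$-p'(\tau)=\tau^{-2}\,\mathbb E\big[\|g\|\mathbb 1_{\|g\|\le\tau}\big].$$

Also $\tau_0^\alpha\tau^{1-\alpha}\le\omega b$ in this range. So the norm of this part of (3) is at most

$$\alpha\omega b\int_{p_0}^1k\le\alpha\omega\cdot2\rho\|\mu\|\cdot\frac{96\vartheta}A\le\frac{\omega\vartheta\|\mu\|}4.$$

The last step uses $A\ge mS/2\ge768\alpha\rho$.

Adding the two parts gives $\langle\mathbb Ev_r,\mu\rangle\ge\omega\vartheta\|\mu\|^2/4$. The claim follows from $\vartheta\ge1/(6A)$. $\square$

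### A.3 Proof of Theorem 1

We use two consequences of relaxed smoothness. First, for $\|u\|\le1/L_1$, the descent inequality [4, Lemma A.3] gives

$$f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+(L_0+L_1\|\nabla f(x)\|)\|u\|^2.\tag{4}$$

Second, suppose $\|\nabla f(x)\|>G>L_0/L_1$. Follow the unit-speed descent flow from $x$ until it reaches a point $y$ with $\|\nabla f(y)\|=G$. This must happen because $f$ is bounded below. Along the way, $f$ decreases at rate $\|\nabla f\|$, while $\|\nabla f\|$ decreases at rate at most $2L_1\|\nabla f\|$. Hence

$$\|\nabla f(x)\|\le G+2L_1(f(x)-f(y)).$$

Letting $G\downarrow L_0/L_1$ shows that Assumption 2 always holds with $M=L_0/L_1+2L_1\Delta$. If instead $G>M\ge L_0/L_1$, then Assumption 2 gives $f(y)>f(x_0)$. Letting $G\downarrow M$ yields

$$f(x)\le f(x_0)+M/L_1\quad\Longrightarrow\quad\|\nabla f(x)\|\le3M.\tag{5}$$

**Lemma 3.** *Assume the conditions on $f$ and $M$ in Theorem 1. Let $0<\alpha\le1$, $\bar\rho\ge\rho$, $\tau_0\ge\bar\rho\epsilon$ and $0<h\le1\le W$. Suppose that $x_{r+1}=x_r-\eta v_r$ and that, conditionally on the past,*

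$$\|v_r\|\le W\omega b,\qquad\langle\mathbb Ev_r,\mu\rangle\ge h\omega\|\mu\|^2,$$

*where $\mu=\nabla f(x_r)$, $b=\max\{\tau_0,\bar\rho\|\mu\|\}$ and $\omega=(\tau_0/b)^\alpha$. Set*

$$\mathcal L=\frac{(L_0+L_1\epsilon)\tau_0^2}{\epsilon^2}+\bar\rho^2L_1\tau_0^\alpha M^{1-\alpha},\qquad\iota=\log\frac e\delta,\qquad\eta=\frac h{18W^2\mathcal L\iota}.$$

*Then, with probability at least $1-\delta$, the algorithm succeeds within $144W^2\iota\Delta\mathcal L/(h\epsilon)^2$ rounds, and all earlier gradient norms are at most $3M$.*

*Proof.* Let $T$ be the first round with $\|\mu\|\notin(\epsilon,3M]$. For $r<T$, checking the cases $b=\tau_0$ and $b=\bar\rho\|\mu\|$ gives

$$(L_0+L_1\|\mu\|)\,\omega b^2\le3\mathcal L\|\mu\|^2.$$

Let $a_r=\eta h\omega\|\mu\|^2$, and let $s_r=\eta W\omega b$, which bounds the step length. The last display gives

$$(L_0+L_1\|\mu\|)s_r^2\le\frac{a_r}{6\iota}.\tag{6}$$

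Since $a_r\le s_r\|\mu\|$, this implies $s_r\le1/L_1$. By (4),

$$f(x_{r+1})-f(x_r)\le-\tfrac34a_r+\xi_r,\qquad\xi_r=-\eta\langle\mu,v_r-\mathbb Ev_r\rangle.$$

Take $\lambda=L_1\iota/M$. Hoeffding's lemma, (6) and $\|\mu\|\le3M$ give, conditionally on the past,

$$\mathbb Ee^{\lambda\xi_r}\le e^{\lambda^2\|\mu\|^2s_r^2/2}\le e^{\lambda a_r/4}.$$

So the process $\exp\big(\lambda[f(x_t)-f(x_0)+\frac12\sum_{r<t}a_r]\big)$, stopped at $T$, is a supermartingale. By Ville's maximal inequality, with probability at least $1-\delta$,

$$f(x_t)-f(x_0)+\frac12\sum_{r<t}a_r\le\frac M{L_1}\qquad\text{for all finite }t\le T.$$

The quantity $\omega\|\mu\|^2$ increases with $\|\mu\|$ and equals $\epsilon^2$ at $\|\mu\|=\epsilon$. Thus $a_r\ge\eta h\epsilon^2$, and

$$T\le\frac{2(\Delta+M/L_1)}{\eta h\epsilon^2}\le\frac{8\Delta}{\eta h\epsilon^2}.$$

Finally, (5) gives $\|\nabla f(x_T)\|\le3M$. By the definition of $T$, this forces $\|\nabla f(x_T)\|\le\epsilon$. $\square$

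By Lemma 2, we may apply Lemma 3 with $\bar\rho=2\rho$, $W=144^m$ and $h=1/(24A)$. Since $A\le2mS$, this gives (1). If the gradients received have norm at most $\rho M$, then

$$\|v_r\|\le W\tau_0^\alpha\max\{\tau_0,\rho M\}^{1-\alpha}\le W\mathcal L/L_1,\tag{7}$$

so the radius is at most $1/L_1$. $\square$

### A.4 Proof of Theorem 3(i)

Write $\lambda_\beta=\beta^\beta(1-\beta)^{1-\beta}=\sup_{t>0}t^\beta/(1+t)$. For $\rho>1$, the function

$$F(\beta)=\beta\log\rho-\log\lambda_\beta-\log(\rho-1)$$

is concave. It equals $-\log(\rho-1)$ at $0$, and it is positive at $\rho/(\rho+1)$ and at $1$. Hence, for $\rho>2$, equation (2) has a unique root, which lies below $\rho/(\rho+1)$.

It also follows that $(\rho-1)\lambda_\beta<\rho^\beta$ for every $\beta$ allowed in part (i). This is trivial for $\rho=1$. Choose $\bar\rho>\rho$ and $\lambda$ such that

$$\lambda_\beta<\lambda<\frac{\bar\rho^\beta}{\bar\rho-1}.$$

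Set $\alpha=1-\beta$ and $\tau_0=\bar\rho\epsilon+\bar\rho(\kappa+\sigma)/(\bar\rho-\rho)$. A client with stochastic gradient $g$ returns $-\eta v$, where

$$v=\left(\frac{\tau_0}{\max\{\tau_0,\|g\|\}}\right)^\alpha g.$$

In the notation of Lemma 3, we have $\|g\|\le b$ and $\|v\|\le\omega b$. If $b=\tau_0$, then $\mathbb Ev=\mu$.

Otherwise, put $u=\langle g,\mu\rangle/\|\mu\|^2$, so that $\mathbb Eu=1$. Since $\max\{\tau_0,\|g\|\}/\|\mu\|$ lies in $[|u|,\bar\rho]$,

$$\langle v,\mu\rangle\ge\bar\rho^\alpha\omega\|\mu\|^2\,\Psi(u),\qquad\Psi(u)=\begin{cases}u\bar\rho^{\beta-1},&0\le u\le\bar\rho,\\-|u|^\beta,&u<0.\end{cases}$$

For $u<0$, we have $\Psi(u)-\lambda(u-1)\ge\lambda-\lambda_\beta$. On $[0,\bar\rho]$, the same difference is affine and positive at both ends. It is therefore bounded below by some $h\in(0,1]$ depending only on $\rho$ and $\beta$. Taking expectations gives $\mathbb E\Psi(u)\ge h$.

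Averaging over the cohort preserves the bounds on $\|v\|$ and $\langle\mathbb Ev,\mu\rangle$. Lemma 3 and (7), with $W=1$, finish the proof. $\square$

## B Deferred Proofs of the Lower Bounds

### B.1 Reduction to a Sign Condition

We work in dimension one. In higher dimension, let the functions depend only on the first coordinate and track that coordinate.

Call a population $g\in[-M,M]^N$ with mean $\bar g$ *admissible* if $|\bar g|\ge2\epsilon$ and $\max_i|g_i|\le\rho|\bar g|$.

**Lemma 4.** *Assume (H). There is a symmetric function $\phi:[-M,M]^S\to[-1,1]$ with the following properties, where $U(g)$ denotes the average of $\phi$ over all $S$-subsets of the entries of $g$.*

*(a) $\bar g\,U(g)\ge0$ for every admissible $g$.*

*(b) For $2\epsilon\le s\le M$,*
$$R\ge\frac\Delta{8sB\,(|\phi(s,\dots,s)|+s/M)}.$$

*For an averaging algorithm, $\phi$ is the mean of a one-variable function with values in $[-1,1]$, applied to each argument.*

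*Proof.* Let $X(g)$ be minus the output displacement when $f_i'\equiv g_i$ for all $i$. Put $\theta(g)=\mathbb EX(g)/B\in[-1,1]$.

Fix an admissible $g$ with $\bar g>0$. The case $\bar g<0$ is the mirror image. Let $\chi(u)=1$ for $u\ge0$ and $\chi(u)=1/\cosh u$ for $u<0$. Consider the instance

$$f_i'(x)=g_i\,\chi(L_1x),\qquad x_0=\ell+B,\qquad\ell=\frac\Delta{2\bar g}.$$

The function $\chi$ is $C^1$ with $|\chi'|\le\chi$, so all objectives are $(0,L_1)$-smooth. We also have $|f_i'|\le\rho|f'|$, $|f'|\le M$, and

$$f(x_0)-\inf f=\bar g\left(\ell+B+\frac\pi{2L_1}\right)\le\frac\Delta2+3MB\le\Delta.$$

While $x_r\ge B$, all queries lie in the linear region, and the steps are independent copies of $-X(g)$. Every $\epsilon$-stationary point is negative. So (H) implies:

> **(W)** The random walk with increments $X(g)$ exceeds $\ell$ within $R$ steps with probability at least $1/2$.

Write $\theta=\theta(g)$. By Hoeffding's lemma and Ville's inequality, for every $\lambda>0$,

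$$\tfrac12\le\exp\left(-\lambda\ell+R\,(\lambda B\theta+\lambda^2B^2/2)_+\right).\tag{8}$$

By Jensen's inequality, (8) also holds if the increments are scaled by deterministic factors in $[0,1]$. This covers server schedules.

If $\theta<0$, taking $\lambda=2|\theta|/B$ gives $|\theta|\le B/\ell$. Taking $\lambda=2/\ell$ gives $R\ge\ell/(2B(\theta_++B/\ell))$. Since $B/\ell\le\bar g/M$, we obtain

$$\theta(g)\ge-\frac{\bar g}M,\qquad R\ge\frac\Delta{4\bar gB\,(\theta(g)_++\bar g/M)}.\tag{9}$$

Let $\phi_0(y_1,\dots,y_S)$ be the expectation of $X/B$ when the slopes $y_j$ are assigned in random order to a random cohort. Define

$$\phi(y)=\frac12\Big(\phi_0(y)+\frac1{SM}\sum_jy_j\Big).$$

Then $2U(g)$ equals $\bar g/M$ plus the average of $\theta$ over all permutations of $g$. Permutations preserve admissibility, so (9) gives (a). For the constant population $g\equiv s$, we have $\theta_+\le2|\phi(s,\dots,s)|$, which gives (b). The final claim follows from linearity of expectation. $\square$

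### B.2 A Markov Inequality

All distributions below are finitely supported in $[-M,M]$. Define

$$D(P)=\mathbb E_{y\sim P^{\otimes S}}\,\phi(y).$$

For an integer $n\ge1$, let $\nu_n=0$ if $n\ge S$, and $\nu_n=4S^3e^{-n^2/(2S)}$ otherwise.

**Lemma 5.** *Let $\mathcal C$ be a convex set of distributions on which $|D|\le V$. If $P,P',Q,Q'\in\mathcal C$ and $P'-P=t(Q'-Q)$, then*

$$|D(P')-D(P)|\le4n^2|t|\,(V+\nu_n).$$

*Proof.* For $P_0,Q_0\in\mathcal C$, let $q(p)=D((1-p)P_0+pQ_0)$. It suffices to show that

$$|q'(0)|\le2n^2(V+\nu_n).\tag{10}$$

Indeed, at each $P_0$ on the segment from $P$ to $P'$, we can write $Q'-Q=(Q'-P_0)-(Q-P_0)$, apply (10) twice, and integrate along the segment.

Markov's inequality states that a polynomial $\tilde q$ of degree at most $n$ satisfies $|\tilde q'(0)|\le2n^2\max_{[0,1]}|\tilde q|$. This proves (10) when $n\ge S$.

For $n<S$, note that $q(p)=\sum_ja_j\binom Sjp^j(1-p)^{S-j}$ with $|a_j|\le1$. Hence $|q(z)|\le(|z|+|1-z|)^S$ for complex $z$. Expand $q(p)=\sum_{j\le S}c_jT_j(1-2p)$ in Chebyshev polynomials.

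By [16, Theorem 8.1], $|c_j|$ is at most $2e^{-ju}$ times the maximum of $|q|$ on the ellipse $|z|+|1-z|=\cosh u$. Taking $u=j/S$ and using $\cosh u\le e^{u^2/2}$ gives $|c_j|\le2e^{-j^2/(2S)}$.

The terms with $j>n$ therefore contribute at most $2Se^{-n^2/(2S)}$ to $|q|$ on $[0,1]$, and at most $4S^3e^{-n^2/(2S)}$ to $|q'(0)|$. Applying Markov's inequality to the sum of the remaining terms proves (10). $\square$

### B.3 Proof of Theorem 2

In both parts we have $\rho\ge140$. Let $s_0=2\rho\epsilon$. For $s\in[s_0,M]$, let $\mathcal P_s$ be the set of distributions on $[-s,s]$, and let $\mathcal Z_s$ be the subset with mean zero. Put

$$V(s)=\sup_{\mathcal P_s}|D|,\qquad V_0(s)=\sup_{\mathcal Z_s}|D|.$$

An *$s$-representation* of $P\in\mathcal P_s$ is an identity

$$P=Z+t(\delta_u-Z),\qquad Z\in\mathcal Z_s,\quad u\in\{-s,s\},\quad t\in\mathbb R,$$

where $\delta_u$ is the point mass at $u$. If $P$ has mean $\mu$, then necessarily $|t|=|\mu|/s\le1$.

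Every $P\in\mathcal P_s$ has such a representation. Take $u$ of sign opposite to $\mu$, $t=-|\mu|/s$, and $Z=(P+|t|\delta_u)/(1+|t|)$. Define

$$\Lambda(s)=\sup\frac{|D(P)-D(Z)|}{|t|},$$

where the supremum is over all $s$-representations with $t\ne0$. Thus $\Lambda(s)$ measures how strongly the algorithm responds to clients of slope $\pm s$. Since $P$ and $Z$ are within total variation distance $|t|$,

$$\Lambda(s)\le2S,\qquad V(s)\le V_0(s)+\Lambda(s).\tag{11}$$

**Step 1: the sign condition passes to distributions.** Let $P\in\mathcal P_s$ have mean $2s/\rho$, and draw $g\sim P^{\otimes N}$. Then $\mathbb EU(g)=D(P)$. By Hoeffding's inequality, $\bar g\ge s/\rho$ except with probability $e^{-N/(2\rho^2)}\le e^{-3\rho}$. When $\bar g\ge s/\rho$, the population is admissible, so $U(g)\ge0$.

On the exceptional event, we use the polarization identity

$$\phi(y)=\frac1{S!}\sum_{\emptyset\ne J\subseteq[S]}(-1)^{S-|J|}\,|J|^S\,D\Big(\frac1{|J|}\sum_{j\in J}\delta_{y_j}\Big).$$

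It gives $|\phi|\le(2e)^SV(s)$ on $[-s,s]^S$. Since $S\le\rho$,

$$D(P)\ge-e^{-3\rho}(2e)^SV(s)\ge-V(s)/\rho.$$

In the same way, $D(P)\le V(s)/\rho$ if $P$ has mean $-2s/\rho$.

**Step 2: $D$ is small at mean zero.** For $Z\in\mathcal Z_s$, apply Step 1 to the two distributions $Z+\frac2\rho(\delta_{\pm s}-Z)$. This gives $|D(Z)|\le(V(s)+2\Lambda(s))/\rho$. By (11), $V_0(s)\le(V_0(s)+3\Lambda(s))/\rho$. Therefore

$$V_0(s)\le\frac{4\Lambda(s)}\rho,\qquad V(s)\le2\Lambda(s).\tag{12}$$

**Step 3: doubling the scale almost doubles the response.** Let $2s\le M$. Take an $s$-representation $P=Z+t(\delta_u-Z)$ with $t\ne0$. The same $P$ has a $2s$-representation $P=Z'+t'(\delta_{u'}-Z')$, and $|t'|=|t|/2$. The signed measure

$$Z'-Z=t(\delta_u-Z)-t'(\delta_{u'}-Z')$$

has mass zero and mean zero. Its Jordan decomposition is therefore $a(Q_1-Q_2)$, where $0\le a\le\frac32|t|$ and $Q_1,Q_2\in\mathcal P_{2s}$ have a common mean $y$.

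The distributions $\tilde Q_i=\frac12(Q_i+\delta_{-y})$ lie in $\mathcal Z_{2s}$, and $Z'-Z=2a(\tilde Q_1-\tilde Q_2)$. We can thus apply Lemma 5 inside $\mathcal Z_{2s}$, where $D$ is small by Step 2:

$$|D(Z')-D(Z)|\le12n^2|t|\,(V_0(2s)+\nu_n).$$

We also have $|D(P)-D(Z')|\le\frac12|t|\Lambda(2s)$. Adding the two bounds and using (12),

$$\Lambda(s)\le\frac12\left(1+\frac{96n^2}\rho\right)\Lambda(2s)+12n^2\nu_n\le2^{\gamma-1}\Lambda(2s)+12n^2\nu_n\tag{13}$$

for every $\gamma\in[140n^2/\rho,1]$.

**Step 4: iteration.** Let $K$ be the largest integer with $2^Ks_0\le M$, so that $2^{-K}\le4\rho\epsilon/M$. By (11), (12) and (13),

$$|\phi(2\epsilon,\dots,2\epsilon)|\le2\Lambda(s_0)\le16\rho S\left(\frac\epsilon M\right)^{1-\gamma}+24n^2\nu_n\sum_{j=0}^{K-1}2^{-(1-\gamma)j}.$$

For part (i), take $n=S$ and $\gamma=140S^2/\rho$. The last term then vanishes.

For part (ii), take $n=\lfloor\sqrt{\gamma\rho/140}\rfloor\ge1$, so that $n^2\ge\gamma\rho/560$. Since $\gamma\le1/2$, the last term is at most $C\rho S^3e^{-\gamma\rho/(1120S)}$.

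In both cases, Lemma 4(b) with $s=2\epsilon$ completes the proof. $\square$

### B.4 Proof of Theorem 3(ii)

Let $\phi$ now denote the one-variable function from Lemma 4, and let $\psi(s)=\frac12(\phi(s)-\phi(-s))$.

Put $\beta_*=\beta(\rho)$ and $t_*=\beta_*/(1-\beta_*)$. By Appendix A.4, $t_*<\rho$. Equation (2) reads

$$\frac{1+t_*}{\rho-1}=\left(\frac{t_*}\rho\right)^{\beta_*}.$$

Since $\beta<\beta_*$, every $t$ in a small neighborhood of $t_*$ satisfies $t<\rho$ and $(1+t)/(\rho-1)\le(t/\rho)^\beta$. For $N\ge N_0$, we can choose such a $t$ for which $p=(1+t)/(\rho+t)$ is a multiple of $1/N$.

Let $2\rho\epsilon\le s\le tM/\rho$. Give a fraction $p$ of the clients slope $\rho s/t$, and give the rest slope $-s$. This population has mean $s/t$ and is admissible, as is its negative. Applying Lemma 4(a) to both and subtracting gives

$$\psi(s)\le\frac p{1-p}\,\psi(\rho s/t)\le\left(\frac t\rho\right)^\beta\psi(\rho s/t).$$

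Iterating from $s_0=2\rho\epsilon$ and using $\psi\le1$, we get $\psi(s_0)\le(\rho s_0/(tM))^\beta$.

Lemma 4(a) for constant populations gives $\phi(-s_0)\le0\le\phi(s_0)$, so $|\phi(s_0)|\le2\psi(s_0)$. Lemma 4(b) with $s=s_0$ finishes the proof. $\square$

### B.5 Proof of Corollary 2

Define

$$\Theta(y)=\int_0^y\frac{dz}{L_0/\rho+L_1|z|},\qquad B_0=\frac2{L_1}+2\Theta(E),$$

so that $B=(I+1)B_0$. Fix an admissible $g$, say with $\bar g>0$.

For $k\in\{0,\dots,I\}$, let $\zeta_k$ be the odd $C^1$ function that vanishes on $[0,kB_0]$, and whose slope then rises linearly to $1$ over a distance $1/L_1$ and stays at $1$. Define *instance $k$* by

$$x_0=0,\qquad\Theta(f'(x))=\Theta(\bar g)+\zeta_k(x),\qquad f_i=(g_i/\bar g)f.$$

Then $|f''|\le L_0/\rho+L_1|f'|$, so $f$ and every $f_i$ are $(L_0,L_1)$-smooth. The initial gap is at most

$$\bar g\left(kB_0+\frac1{L_1}\right)+\int_0^{\bar g}y\,d\Theta(y)\le\bar g\left(kB_0+\frac2{L_1}\right)\le\Delta.$$

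So Assumption 1 holds. Moreover, $f_i'=g_i$ on $[-kB_0,kB_0]$. Since $\bar g\le E$, we also have $|f'(x)|>E$ for $|x|\ge(k+1)B_0$.

Run one round on the linear functions $f_i'\equiv g_i$, and count the output as stage $I+1$. Let $\mathcal E_k$ be the event that $k+1$ is the first stage $j$ containing a displacement longer than $jB_0$. On $\mathcal E_k$, the first round on instance $k$ behaves identically up to that stage, and it then visits a point with $|f'|>E$. Hence $\mathbb P(\mathcal E_k)\le\frac1{4R(I+1)}$. By a union bound, a round on the linear functions exceeds radius $B$ with probability at most $\frac1{4R}$.

Modify the procedure to stop and output zero whenever it is about to exceed radius $B$. The modified procedure has radius $B$ on all inputs. On the instance of Lemma 4, the original run agrees with the modified random walk until the walk exceeds $\ell$ or such a stop occurs. A stop occurs within $R$ rounds with probability at most $1/4$, and the original run fails with probability at most $1/4$.

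So (W) holds for the modified procedure and every admissible $g$. The proof of Lemma 4 used the success guarantee only through (W). Both lower bounds therefore follow. $\square$
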